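# BAYESIAN METHODS AND MAXIMUM ENTROPY WHEN THE SINGULAR PART IS NOT UNIQUE

Claude

*Autonomous unpublished manuscript*

We consider the reconstruction of a positive measure from finitely many noisy generalized moments, with i.i.d. prior weights on a discretization. Gamboa and Gassiat (1997) showed that the Bayesian estimator and the maximum entropy on the mean (MEM) estimator have the same weak limit when the singular part of the solution is unique. We ask for which priors the two estimators stay close without this assumption. Let the log-Laplace transform $\psi$ of the prior have domain $(-\infty,\alpha)$ with $\alpha<\infty$, and let the confidence set for the moments be a convex body containing the moments of a positive density. If the difference of the estimators tends weakly to $0$ in every such problem, then $\psi''/\psi'^2\to0$ at $\alpha$. This excludes the Burg entropy. When the tail of the prior is log-concave up to a bounded factor, the condition is also sufficient, and the difference tends to $0$ in total variation at an explicit rate. This covers the $\alpha$-Burg entropies. We also treat a class of irregular tails, and show that some regularity is needed.

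*Key words and phrases.* Moment problems, maximum entropy on the mean, Gibbs conditioning, condensation, Shapley–Folkman lemma.

## 1. Introduction.

### 1.1. *The inverse problem.*

A positive measure $\mu$ on a compact space $U$ is observed through
$$Y=\int_U\phi\,d\mu+\varepsilon,$$
where $\phi$ takes values in $\mathbb R^k$ and $\varepsilon$ is a noise. The observation and the noise level are summarized by a convex compact set $\mathscr C$ which should contain $\int\phi\,d\mu$.

Following Gamboa and Gassiat (1997), choose points $x_i\in U$ whose empirical measures converge to a probability $P$, and a prior distribution $F$ on $\mathbb R_+$ for independent weights $Z_i$. Put
$$\nu_n:=\frac1n\sum_{i=1}^nZ_i\delta_{x_i},\qquad \mathscr E_n:=\Big\{\int\phi\,d\nu_n\in\mathscr C\Big\}.$$
The posterior distribution is $Q_n:=F^{\otimes n}(\cdot\mid\mathscr E_n)$. The MEM distribution $P_n^{\rm MEM}$ minimizes the Kullback information $K(R,F^{\otimes n})$ among the laws $R$ such that $E_R\int\phi\,d\nu_n\in\mathscr C$. The two estimators are
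$$\hat\nu_n^{\rm bay}:=E_{Q_n}\nu_n,\qquad \hat\nu_n^{\rm MEM}:=E_{P_n^{\rm MEM}}\nu_n .$$
The first is an $n$-dimensional integral. The second only requires a convex minimization in dimension $k$.

### 1.2. *The uniqueness assumption and the choice of the prior.*

Let $\psi$ be the log-Laplace transform of $F$, $(-\infty,\alpha)$ its domain and $\gamma$ its Legendre transform. The two estimators are governed by the criterion
$$J_F(gP+\sigma)=\int\gamma(g)\,dP+\alpha\,\sigma(U),\qquad \sigma\perp P .$$
The main theorem of Gamboa and Gassiat (1997, Theorem 2.3) assumes that there is at most one admissible singular part $\sigma$. It concludes that both estimators converge weakly to the constrained minimizer of $J_F$.

When $\alpha<\infty$, this is a real restriction, since $J_F$ is linear in $\sigma$. For instance, take $U=[-1,1]$, $\phi=(1,x^2)$ and $\mathscr C=[0,L]\times[1,L]$ with $L$ large, and suppose that $\int x^2\psi'(\alpha x^2)\,dP<1$. Then $\psi'(\alpha x^2)P+\sigma$ is a minimizer for every way of sharing the missing second moment between the points $1$ and $-1$. A large deviations principle at speed $n$ cannot distinguish these minimizers. It therefore cannot decide whether the two methods make the same choice.

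We show that the answer depends on the *relative stability* condition
$$\lim_{\tau\uparrow\alpha}\frac{\psi''(\tau)}{\psi'(\tau)^2}=0.\tag{RS}$$
Under the standing assumptions of Section 2.1 (in particular, $\alpha<\infty$ and $\mathscr C$ has nonempty interior), we prove the following.

1. If (RS) fails, the estimators disagree in some problem involving only the moments $1,x,x^2$ on $[-1,1]$. No regularity of $F$ is needed (Theorem 2.1).
2. If the tail of $F$ is log-concave up to a bounded factor, then (RS) is necessary and sufficient for the estimators to be asymptotically equivalent in all problems. The equivalence then holds in total variation, with a rate (Theorem 2.2).
3. For every prior satisfying (RS), $K(Q_n,P_n^{\rm MEM})$ is controlled by $\log n$ and by the error in the Chernoff bound for a single weight (Theorem 2.3). This gives equivalence for all tails $\exp(-\alpha y+(a+o(1))y^\theta)$ with $a>0$ and $0<\theta<1$. An example with $\theta=1/2$ shows that the $o(1)$ cannot be replaced by a small constant (Theorem 2.4).

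In particular, the uniqueness assumption can be removed for the $\alpha$-Burg entropies (Poissonized gamma priors). It cannot be removed for the Burg entropy (exponential prior).

The work of Gamboa and Gassiat has been extended in several directions. Csiszár, Gamboa and Gassiat (1999) consider correlated weights. Najim (2002) proves the large deviations principle without steepness, and Gozlan (2005) allows thin constraints. Léonard (2010) describes the minimizers, with their singular components, and the related conditional laws of large numbers. Closer in method are Gamboa and Venker (2025), who compare the uniform law on a polytope with its maximum entropy approximation when every variable is negligible, and Cator and Ferrari (2026), who prove a conditioning principle for log-concave integer variables under an assumption excluding condensation. To our knowledge, none of these works compares the two estimators when the minimizer is not unique. In that situation a few weights may carry a positive fraction of the mass. The negative result has a physical precedent in the nonequivalence of ensembles for the condensate of the ideal Bose gas, which corresponds to a geometric prior [Ziff, Uhlenbeck and Kac (1977)].

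We use the two classical approaches to conditional limit theorems: local estimates [Diaconis and Freedman (1988)] and information inequalities [Csiszár (1984)]. The difficulty is to make them uniform when some weights dominate. Section 2 contains the statements and examples, and Section 3 the proofs.

## 2. Equivalence of the discretized MEM and Bayesian estimators.

### 2.1. *Notation and assumptions.*

Throughout, $F$ is a probability on $\mathbb R_+$ whose support has convex hull $\mathbb R_+$. We write
$$\bar F(y):=F([y,\infty)),\qquad \psi(\tau):=\log\int e^{\tau y}dF(y),\qquad \gamma(y):=\sup_\tau(\tau y-\psi(\tau)).$$

**Assumption (H1).** The domain of $\psi$ is $(-\infty,\alpha)$, with $0<\alpha<\infty$.

For $\alpha=\infty$ there is no singular part, and our question does not arise. The tilted law $F_\tau(dy):=e^{\tau y-\psi(\tau)}F(dy)$ has mean $\psi'(\tau)$ and variance $\psi''(\tau)$. Under (H1), $\psi(\tau)\to\infty$ as $\tau\uparrow\alpha$, so the mass of $F_\tau$ escapes to infinity. The function $\psi'$ is a bijection onto $(0,\infty)$, with inverse $\gamma'$.

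A *problem* consists of:

- a compact metric space $U$ and a probability $P$ with support $U$;
- a sequence $(x_i)$ such that $n^{-1}\sum_{i\le n}\delta_{x_i}\to P$ weakly;
- a bounded, $P$-a.s. continuous function $\phi:U\to\mathbb R^k$ whose first component is $1$;
- a convex compact set $\mathscr C\subset\mathbb R^k$.

These data are required to satisfy the next two assumptions.

**Assumption (H2).** The components of $\phi$ are linearly independent in $L^2(P)$.

**Assumption (H3).** The set $\mathscr C$ has nonempty interior and contains $\int\phi g\,dP$ for some a.s. positive $g\in L^1(P)$.

The condition on the interior, which is also used in the proof of Gamboa and Gassiat, ensures that $Q_n$ is defined for large $n$. Nothing is assumed about the minimizers of $J_F$.

We denote by $L$ the maximum of the first coordinate on $\mathscr C$, and by $\|\cdot\|$ the total variation norm. Positive constants $c,C$ may depend on $F$ and on the problem, but not on $n$, which is always assumed large enough. Finally, set
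$$b(y):=\sup\{\psi''(\tau)/\psi'(\tau):\psi'(\tau)\le y\}.$$
This is finite, because $\psi''/\psi'$ is bounded by the nondecreasing function $\int y^2dF_\tau/\int y\,dF_\tau$. Condition (RS) is equivalent to $b(y)=o(y)$. For power series distributions, (RS) defines the "clans" of Cantón, Fernández, Fernández and Maciá (2024); see Balkema, Klüppelberg and Resnick (1999) for the limit laws of $F_\tau$.

### 2.2. *A necessary condition.*

**Theorem 2.1.** *Suppose that (H1) holds and (RS) fails. Then there is a problem with $U=[-1,1]$, $\phi=(1,x,x^2)$ and $\mathscr C$ a product of intervals, such that $\int x\,d\hat\nu_{2n}^{\rm MEM}=0$ for all large $n$, whereas*
$$\limsup_{n\to\infty}\int x\,d\hat\nu_{2n}^{\rm bay}>0 .$$

The measure $P$ and the points $x_i$ of this problem are built from $F$.

### 2.3. *The equivalence theorem.*

**Assumption (H4).** There is a convex function $V$ on $\mathbb R$ such that $\log\bar F+V$ is bounded.

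It is enough to check this for large $y$, since $V$ may be continued to the left by a constant. The prior itself need not be log-concave. It may have atoms, or be singular.

**Theorem 2.2.** *Assume (H1) and (H4). Consider any problem and put $\varepsilon_n:=\sqrt{b(Ln)/n}$. Then*
$$\|\hat\nu_n^{\rm bay}-\hat\nu_n^{\rm MEM}\|\le C\varepsilon_n,\tag{2.1}$$
*and, for all $f:U\to[-1,1]$ and $t>0$,*
$$Q_n\Big(\Big|\int f\,d(\nu_n-\hat\nu_n^{\rm MEM})\Big|>t\varepsilon_n\Big)\le Ce^{-ct}.\tag{2.2}$$
*Moreover, the following properties of $F$ are equivalent:*

(i) *Condition (RS) holds.*

(ii) *In every problem, $\|\hat\nu_n^{\rm bay}-\hat\nu_n^{\rm MEM}\|\to0$.*

(iii) *In every problem, $\hat\nu_n^{\rm bay}-\hat\nu_n^{\rm MEM}\to0$ weakly.*

**Remarks.** (i) We do not assert that either sequence converges. Under (RS) and (H4), they have the same accumulation points along the same subsequences. Whichever minimizer the discretization favors, MEM and the posterior select the same one.

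(ii) The comparison in total variation strengthens the weak convergence of Gamboa and Gassiat for these priors even when the minimizer is unique.

**Example 1 (Burg entropy).** Under (RS), both $1/\psi'$ and its derivative tend to $0$ at $\alpha$. Hence $(\alpha-\tau)\psi'(\tau)\to\infty$ and $\psi(\tau)/|\log(\alpha-\tau)|\to\infty$. So (RS) fails whenever $e^{\alpha y}\bar F(y)$ grows at most polynomially. Theorem 2.1 thus applies to the exponential, gamma and geometric priors.

**Example 2 ($\alpha$-Burg entropy).** Let $F$ be the law of a sum of a Poisson($\lambda$) number of independent gamma variables of shape $\beta$ and rate $\alpha$. Then $\psi(\tau)=\lambda[(1-\tau/\alpha)^{-\beta}-1]$, and $b(y)$ is of order $y^{1/(\beta+1)}$. Apart from an atom at $0$, $F$ has density
$$e^{-\lambda-\alpha y}\,y^{-1}\sum_{j\ge1}\frac{x^j}{j!\,\Gamma(j\beta)},\qquad x=\lambda(\alpha y)^\beta .$$
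As $x\to\infty$, the series is equivalent to $c\,x^{1/(2\beta+2)}\exp(c'x^{1/(\beta+1)})$ [Wright (1935)]. With $\theta=\beta/(\beta+1)$ and some $a>0$, this gives
$$-\log\bar F(y)=\alpha y-ay^\theta+(1-\theta/2)\log y+O(1).$$
So (H4) holds, and in every problem
$$\|\hat\nu_n^{\rm bay}-\hat\nu_n^{\rm MEM}\|=O\big(n^{-\beta/(2\beta+2)}\big).$$

**Example 3 (the threshold).** Let $\log\bar F(y)=-\alpha y+\ell(y)+O(1)$ at infinity, with $\ell(y)=(\log y)^a$ and $a>0$. Then (H4) holds, and the estimators are equivalent in every problem if and only if $a>1$. For $a\le1$, use Example 1. For $a>1$, we have $-y^2\ell''(y)\to\infty$, so the density (3.3) below concentrates around its mode in relative terms, and Lemma 3.2 gives (RS).

### 2.4. *Priors with irregular tails.*

The error in the Chernoff bound $\bar F\le e^{-\gamma}$ is measured by
$$\Delta(y):=\sup\{-\log\bar F(z)-\gamma(z):\psi'(0)\le z\le y\}.$$

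**Theorem 2.3.** *Assume (H1) and (RS). In every problem,*
$$K(Q_n,P_n^{\rm MEM})\le C\big(\Delta(2Ln)+\log n\big)\tag{2.3}$$
*and*
$$\|\hat\nu_n^{\rm bay}-\hat\nu_n^{\rm MEM}\|^2\le C\,\frac{b(Ln)}n\big(\Delta(2Ln)+\log n\big).\tag{2.4}$$

**Theorem 2.4.** (i) *Suppose that $\log\bar F(y)=-\alpha y+(a+o(1))y^\theta$ as $y\to\infty$, with $\alpha,a>0$ and $0<\theta<1$. Then $\|\hat\nu_n^{\rm bay}-\hat\nu_n^{\rm MEM}\|\to0$ in every problem.*

(ii) *For every $\epsilon\in(0,1/10]$, there is a prior satisfying (H1), (RS) and*
$$|\log\bar F(y)+y-\sqrt y\,|\le2\epsilon\sqrt y\qquad\text{for large }y,$$
*for which the conclusion of Theorem 2.1 holds.*

Part (ii) shows that (H4) cannot simply be deleted from Theorem 2.2. We do not have a necessary and sufficient condition covering all irregular tails.

## 3. Proofs.

### 3.1. *Preliminaries.*

Write $\phi_i:=\phi(x_i)$, and let $B(x,r)$ denote a closed Euclidean ball.

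Let $g$ be as in (H3). By (H2), the moments of the positive functions $g(1+\langle u,\phi\rangle)$, for small $u$, fill a neighborhood of a point of $\mathscr C$. One of them is therefore interior to $\mathscr C$. After an approximation in $L^1(P)$, we may assume that $g$ is continuous and positive, with $\int\phi g\,dP\in\operatorname{int}\mathscr C$. Hence there is $r>0$ such that
$$B(a_n,r)\subset\mathscr C,\qquad a_n:=\frac1n\sum_ig(x_i)\phi_i .$$
Chebyshev's inequality under the law $\bigotimes_iF_{\gamma'(g(x_i))}$, which is equivalent to $F^{\otimes n}$, shows that $F^{\otimes n}(\mathscr E_n)>0$.

The next lemma is the usual description of MEM, with the uniformity we need.

**Lemma 3.1.** *Let $\mathscr C'$ be convex and compact, with $B(a_n,r/2)\subset\mathscr C'\subset\mathscr C$. The MEM distribution for $\mathscr C'$ is unique. It equals $\bigotimes_iF_{\tau_i}$, where $\tau_i=\langle v,\phi_i\rangle$ and $|v|\le C$ uniformly in $\mathscr C'$. With $m_i:=\psi'(\tau_i)$, the point $y_n:=n^{-1}\sum m_i\phi_i$ minimizes $\langle v,\cdot\rangle$ on $\mathscr C'$. Moreover $(m_i)$ minimizes $\sum\gamma(z_i)$ subject to $n^{-1}\sum z_i\phi_i\in\mathscr C'$.*

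**Proof.** The function $n^{-1}\sum\psi(\langle v,\phi_i\rangle)-\min_{\mathscr C'}\langle v,\cdot\rangle$ is convex and lower semicontinuous, has open domain and vanishes at $0$. Since $\psi(\tau)\ge\tau g(x_i)-\gamma(g(x_i))$, it is at least $r|v|/2-C$. So it has a minimizer $v$ with $|v|\le C$, and the first-order condition is the assertion about $y_n$.

Put $T:=\sum_i(Z_i-m_i)\phi_i$. Then
$$\frac{dF^{\otimes n}}{d\bigotimes_iF_{\tau_i}}=\exp\Big(-\sum_i\gamma(m_i)-\langle v,T\rangle\Big).\tag{3.1}$$
Every admissible law $R$ has $\langle v,E_RT\rangle\ge0$. Therefore $K(R,F^{\otimes n})\ge K(R,\bigotimes F_{\tau_i})+\sum\gamma(m_i)$, with equality for $R=\bigotimes F_{\tau_i}$. The last assertion follows from $\gamma(z_i)\ge\gamma(m_i)+\tau_i(z_i-m_i)$. □

Unless otherwise stated, $v,\tau_i,m_i,y_n$ and $T$ refer to $\mathscr C'=\mathscr C$, and $E^*$ is the expectation under $P_n^{\rm MEM}$. Note that $\tau_i\ge-C$ and $\sum m_i\le Ln$. Define
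$$w(t):=e^{-\langle v,t\rangle}\,\mathbf 1\{t\in n(\mathscr C-y_n)\}\le1 .$$
By (3.1),
$$F^{\otimes n}(\mathscr E_n)=e^{-\sum\gamma(m_i)}E^*w(T),\qquad \frac{dQ_n}{dP_n^{\rm MEM}}=\frac{w(T)}{E^*w(T)}.\tag{3.2}$$

We also use the following identity. If $0<\tau<\alpha$, $Z\sim F_\tau$ and $\mathbf e$ is an independent standard exponential variable, then $Z-\mathbf e/\tau$ has density
$$u_\tau(y):=\tau e^{\tau y-\psi(\tau)}\bar F(y),\qquad y\in\mathbb R.\tag{3.3}$$

**Lemma 3.2.** *Suppose that, for some function $q(\tau)>0$, $Z/q(\tau)\to1$ in probability under $F_\tau$ as $\tau\uparrow\alpha$. Then $\psi'(\tau)\sim q(\tau)$ and (RS) holds.*

**Proof.** Write $q=q(\tau)$. By uniform integrability, it suffices to show that $\int e^{y/q}dF_\tau\le10$ for $\tau$ near $\alpha$. If not, since $\psi$ is continuous and tends to infinity at $\alpha$, there is $t\in(0,1/q)$ with $\int e^{ty}dF_\tau=10$. Then
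$$F_{\tau+t}([0,3q/2])\ge\tfrac1{10}F_\tau([0,3q/2])\ge\tfrac1{20},\qquad F_{\tau+t}((2q,\infty))\ge1-\tfrac{e^2}{10}>\tfrac14 .$$
For $\tau$ near $\alpha$, this contradicts the concentration of $F_{\tau+t}$ around $q(\tau+t)$. □

### 3.2. *Proof of Theorem 2.1.*

We first build a family of problems, for any prior satisfying (H1). For $|x|<1$, let
$$\omega(x):=(1-x^2)^{-5}+\int y^2\,dF_{\alpha(1+x^2)/2}(y),$$
and let $P'$ be the probability on $[-1,1]$ with density proportional to $1/\omega$. Symmetrize a typical i.i.d. sample from $P'$ and put the points $1,-1$ in front. This gives a sequence with $\xi_1=1$, $\xi_{2i}=-\xi_{2i-1}$ and $|\xi_i|<1$ for $i\ge3$. Its empirical measures converge to $P'$, and for some $\kappa\ge1$,
$$\sum_{i=3}^p\omega(\xi_i)\le\kappa p\qquad\text{for all }p.\tag{3.4}$$
Set
$$S_p:=\sum_{i=1}^p\xi_i^2Z_i,\qquad M_p:=\sum_{i=3}^pZ_i .$$
Under $\mathbb P$, the $Z_i$ are i.i.d. with law $F$. Under $\mathbb P_\tau$, $0\le\tau<\alpha$, they are independent with laws $F_{\tau\xi_i^2}$. On the first $p$ coordinates, $\mathbb P_\tau$ is the tilt of $\mathbb P$ by $e^{\tau S_p}$. The moments of $F_\tau$ increase with $\tau$, so (3.4) gives
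$$\mathbb E_\tau M_p\le\kappa p,\qquad \operatorname{Var}_\tau M_p\le\kappa p.\tag{3.5}$$

**Lemma 3.3.** *Suppose that, for some $\delta>0$, there are arbitrarily large even integers $n$ and $p$ with $\delta n\le p\le n/2$ and*
$$\mathbb P\big(Z_1-Z_2-M_p\ge\delta n,\ Z_1\le2n\ \big|\ S_p\ge n\big)\ge\delta.\tag{3.6}$$
*Then the conclusion of Theorem 2.1 holds.*

**Proof.** Choose such pairs $(n_j,p_j)$ with $p_j/n_j\to\pi\in(0,1/2]$ and $n_{j-1}/n_j\to0$. Then $(p_j-p_{j-1})/(n_j-n_{j-1})\to\pi$, and we may assume that all these ratios lie in $(0,1)$.

Form $(x_i)$ by inserting pairs of zeros between the pairs $(\xi_{2i-1},\xi_{2i})$, in such a way that exactly $p_j$ of the first $n_j$ terms come from $(\xi_i)$. Spread the zeros evenly between the ranks $n_{j-1}$ and $n_j$. The empirical measures then converge to $P=\pi P'+(1-\pi)\delta_0$. Take
$$\mathscr C=[0,L]\times[0,L]\times[1,L],\qquad L=4+2\psi'(0)+\Big(\int x^2dP\Big)^{-1}.$$
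Assumption (H2) is clear, and (H3) holds with a constant $g$.

For even $n$, consider the larger set $[0,L]\times[-L,L]\times[1,L]$. By uniqueness, its MEM distribution is invariant under the simultaneous exchange of the two members of every pair. The corresponding estimator gives integral $0$ to $x$. This distribution is therefore admissible for $\mathscr C$, and it equals $P_n^{\rm MEM}$.

Now take $(n,p)=(n_j,p_j)$, and keep the notation $Z_i$ for the weight at $\xi_i$. Clearly $\mathscr E_n\subset\{S_p\ge n\}$. On the event in (3.6), we have $\sum_{i\le p}Z_i\le2Z_1\le4n$ and $\sum_{i\le p}\xi_iZ_i\ge\delta n$. Independently, the weights at the inserted zeros have sum at most $2\psi'(0)n$ with probability at least $1/2$. These two events, together with $S_p\ge n$, imply $\mathscr E_n$. Hence $Q_n(\int x\,d\nu_n\ge\delta)\ge\delta/2$. Since $\int x\,d\nu_n\ge0$ on $\mathscr E_n$, we get $\int x\,d\hat\nu_n^{\rm bay}\ge\delta^2/2$. □

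Assume now that (RS) fails. Then there is $\epsilon\in(0,1)$ such that
$$\limsup_{\tau\uparrow\alpha}\mathbb P_\tau\big(Z_2<(1-\epsilon)Z_1\big)>\epsilon.\tag{3.7}$$
Indeed, $Z_1$ and $Z_2$ are independent with law $F_\tau$. If these probabilities tended to $0$ for every $\epsilon$, the ratio of $Z_1$ to its median would tend to $1$ in probability, and Lemma 3.2 would give (RS).

We obtain (3.6) by averaging over the threshold $n$. Let $N$ be a large power of $2$, and put $\eta:=\epsilon/(16\kappa)$ and $p:=2\lfloor\eta N\rfloor$. By (3.5), uniformly in $\tau$,
$$\mathbb P_\tau(M_p>\epsilon N/2)\le C/N.\tag{3.8}$$
Define
$$A_N:=\{N\le Z_1<2N,\ Z_2<(1-\epsilon)Z_1,\ M_p\le\epsilon N/2\}.$$
On $A_N$, we have $Z_1-Z_2-M_p\ge\epsilon N/2$ and $N\le S_p\le4N$. Let $I_N$ be the set of even integers in $[N,4N]$, and let
$$\delta_N:=\max_{n\in I_N}\mathbb P(A_N\mid S_p\ge n).$$
By Lemma 3.3, it is enough to prove that $\delta_N$ does not tend to $0$.

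For $\alpha/2\le\tau<\alpha$, set $G(s):=\sum_{n\in I_N}e^{\tau n}\mathbf 1\{s\ge n\}$. Then $\mathbb E[G(S_p);A_N]\le\delta_N\mathbb E\,G(S_p)$. Moreover,
$$G(s)\ge e^{\tau(s-2)}\ \text{ on }[N,4N],\qquad G(s)\le Ce^{\tau\min(s,4N)}\mathbf 1\{s\ge N\}\ \text{ everywhere}.$$
Dividing by $\mathbb Ee^{\tau S_p}$ and using (3.8), we obtain
$$\begin{aligned}\mathbb P_\tau(A_N)&\le C\delta_N\big[\mathbb P_\tau(N\le S_p\le5N)+e^{-\alpha N/2}\big]\\&\le C\delta_N\big[\mathbb P_\tau(N/2\le Z_1+Z_2\le5N)+1/N\big].\end{aligned}$$
Sum over the powers of two $N\ge N_0$, where $N_0$ is itself a large power of two. A real number lies in at most four of the intervals $[N/2,5N]$. On the left, use (3.8) and the independence of $M_p$ and $(Z_1,Z_2)$. This gives
$$\tfrac12\,\mathbb P_\tau\big(Z_1\ge N_0,\ Z_2<(1-\epsilon)Z_1\big)\le C\sup_{N\ge N_0}\delta_N,$$
with $C$ independent of $\tau$ and $N_0$. Let $\tau\uparrow\alpha$. By (3.7), $\sup_{N\ge N_0}\delta_N\ge\epsilon/(2C)$ for every large $N_0$. □

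### 3.3. *Local estimates.*

In this subsection, (H1) and (H4) hold and $\tau_*<\alpha$ is fixed. Constants may depend on $\tau_*$.

**Lemma 3.4.** *There are $c_0,C,h>0$ with the following property. Let $\tau_*\le\tau<\alpha$, let $Z\sim F_\tau$ have mean $m$ and variance $\sigma^2$, and let $N$ be independent of $Z$ and uniform on $[-h,h]$. Then $\sigma\ge c_0$, $E\exp(c_0|Z-m|/\sigma)\le C$, and the density $p$ of $(Z+N-m)/\sigma$ satisfies*
$$c_0\mathbf 1\{|x|\le c_0\}\le p(x)\le Ce^{-c_0|x|}.$$

**Proof.** We have $p(x)=\frac\sigma{2h}F_\tau([y-h,y+h])$ with $y=m+\sigma x$. If $\tau$ stays in a compact subset of $(-\infty,\alpha)$, the claims hold for every large $h$, by Chebyshev's inequality and the uniform exponential moments. So let $\tau$ be near $\alpha$.

By (H4), $u_\tau$ is within constant factors of the log-concave probability density $\ell_\tau$ proportional to $e^{\tau y-V(y)}$. Let $\mu$ and $s^2$ be the mean and variance of $\ell_\tau$. Every log-concave density on $\mathbb R$ with mean $0$ and variance $1$ is bounded by $Ce^{-c|x|}$, with absolute constants [see, e.g., Lovász and Vempala (2007), Section 5]. Hence
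$$u_\tau(y)\le Cs^{-1}e^{-c|y-\mu|/s}.$$
So the mean $m-1/\tau$ of $u_\tau$ is $\mu+O(s)$. Its variance $\sigma^2+\tau^{-2}$ lies between $cs^2$ and $Cs^2$, where the lower bound follows from $u_\tau\le C/s$.

By (H1), the slopes of $V$ are at most $\alpha$. Thus $\ell_\tau(y+t)\ge e^{-(\alpha-\tau)t}\ell_\tau(y)$ for $t\ge0$, so $\ell_\tau\le\alpha-\tau$ and $s\to\infty$. It follows that $\sigma\to\infty$ and
$$u_\tau(y)\le C\sigma^{-1}e^{-c|y-m|/\sigma}.$$
Since $F_\tau([y-h,y+h])\le C_hu_\tau(y-h)$, we get the upper bound on $p$, and hence the exponential moment.

A centered variable with variance $1$ and bounded fourth moment has positive and negative parts of mean at least $c$. It therefore gives probability at least $c$ to each of two intervals $[c,C]$ and $[-C,-c]$. Applied to $Z-\mathbf e/\tau$, this shows that $u_\tau\ge c/\sigma$ at some point above $m+c\sigma$ and at some point below $m-c\sigma$. By log-concavity of $\ell_\tau$, we get $u_\tau\ge c/\sigma$ on $[m-c\sigma,m+c\sigma]$. As $m\ge E(Z-m)^-\ge c\sigma$, we may take this interval inside $\mathbb R_+$.

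Finally, for $y\ge0$ we have $V(y+h)-V(y)\ge V(h)-V(0)$, which tends to infinity with $h$. So for large $h$, $\bar F(y+h)\le\bar F(y)/2$ for all $y\ge0$. Then $F_\tau([y,y+h])\ge cu_\tau(y)$, which gives the lower bound on $p$. □

For a positive definite matrix $\Gamma$, write $|x|_\Gamma^2:=\langle x,\Gamma^{-1}x\rangle$. The upper bound in the next lemma follows Esseen (1966). The lower bound uses a minorant of a kind familiar from sphere packing [Cohn and Elkies (2003)].

**Lemma 3.5.** *For every $\rho>0$ there are $\epsilon,c,C>0$, depending only on $\rho$ and $k$, with the following property. Let $R=\sum\zeta_iu_i$ be a finite sum, where $u_i\in\mathbb R^k$ and the $\zeta_i$ are independent, centered, of variance $1$, with $|u_i|E|\zeta_i|^3\le\epsilon$. Put $\Gamma=I+\sum u_iu_i^{\mathsf T}$. Then $\Pr(|R-x|\le\rho)$ is at most $C(\det\Gamma)^{-1/2}$ for all $x$, and at least $c(\det\Gamma)^{-1/2}$ if $|x|_\Gamma\le c$.*

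**Proof.** Let $s=(1-|\theta|^2/A^2)_+$ and $\chi(\theta)=s^3$. With $\nabla^2$ the Laplacian,
$$\nabla^2\chi+\rho^2\chi=A^{-2}s\,[24-(24+6k)s+\rho^2A^2s^2].$$
Choose $A$ so large that the bracket is positive. Then $\chi_1:=(\nabla^2\chi+\rho^2\chi)*\chi$ is continuous, nonnegative, positive at $0$ and supported in $B(0,2A)$. Its Fourier transform is $(\rho^2-|x|^2)\hat\chi(x)^2\le C\mathbf 1\{|x|\le\rho\}$.

Put $q(\theta)=\sum\langle\theta,u_i\rangle^2$. For $|\theta|\le2A$ and small $\epsilon$, Taylor's formula applied to each factor gives
$$Ee^{\mathrm i\langle\theta,R\rangle}=\exp(-q/2+O(\epsilon q)).$$
Also $|\langle\theta,x\rangle|\le|x|_\Gamma(|\theta|^2+q)^{1/2}$. Therefore
$$C\Pr(|R-x|\le\rho)\ge E\hat\chi_1(R-x)\ge\int\chi_1e^{-q/2}d\theta-C(\epsilon+|x|_\Gamma)\int_{B(0,2A)}e^{-q/8}d\theta .$$
Diagonalizing $q$ shows that both integrals are within constant factors of $(\det\Gamma)^{-1/2}$. This proves the lower bound.

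Similarly, $E\hat\chi(R-x)^2\le C\int_{B(0,2A)}e^{-q/4}d\theta$. The function $\hat\chi^2$ is nonnegative and is bounded below on a small ball centered at $0$. Covering $B(0,\rho)$ by translates of that ball gives the upper bound. □

**Proposition 3.6.** *Let $\tau_1,\dots,\tau_n$ be arbitrary in $[\tau_*,\alpha)$. Let $Z_i\sim F_{\tau_i}$ be independent, with means $m_i$ and variances $\sigma_i^2$. Put*
$$T=\sum(Z_i-m_i)\phi_i,\qquad\Sigma=\sum\sigma_i^2\phi_i\phi_i^{\mathsf T},\qquad d=(\det\Sigma)^{-1/2}.$$
*There are constants $c,C,H$, independent of $n$ and $(\tau_i)$, such that*
$$\Pr(|T-x|\le1)\le Cd\ \text{ for all }x,\qquad \Pr(|T-x|\le H)\ge cd\ \text{ if }|x|_\Sigma\le c .$$

**Proof.** By (H2) and Lemma 3.4, $\Sigma\ge cnI$. We isolate the dominant weights by the exchange argument of $D$-optimal design [Fedorov (1972)].

Fix an integer $M\ge2k$. Among the sets $S$ of $M$ indices, choose one maximizing the determinant of $\Sigma_S:=\sum_{i\in S}\sigma_i^2\phi_i\phi_i^{\mathsf T}$. This determinant is positive. Put $u_i:=\sigma_i\Sigma_S^{-1/2}\phi_i$.

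Let $j\notin S$ and $S'=S\cup\{j\}$. The numbers $\lambda_i:=\sigma_i^2\langle\phi_i,\Sigma_{S'}^{-1}\phi_i\rangle$, $i\in S'$, have sum $k$, and $\det\Sigma_{S'\setminus\{i\}}=(1-\lambda_i)\det\Sigma_{S'}$. By maximality, $\lambda_j$ is the smallest of them, so $\lambda_j\le k/(M+1)$. Since $1+|u_j|^2=\det\Sigma_{S'}/\det\Sigma_S=(1-\lambda_j)^{-1}$, we get
$$|u_j|^2\le2k/M,\qquad j\notin S.\tag{3.9}$$

Let the $N_i$ be independent noises as in Lemma 3.4, and set
$$X:=\sum_{i\in S}\frac{Z_i+N_i-m_i}{\sigma_i}u_i,\qquad R:=\sum_{i\notin S}\frac{Z_i-m_i}{\sigma_i}u_i .$$
Since $\sum_{i\in S}u_iu_i^{\mathsf T}=I$, the vector $X$ consists of $k$ orthonormal coordinates of a random vector of $\mathbb R^M$ whose density lies between $c_0^M\mathbf 1\{|z|\le c_0\}$ and $C^Me^{-c_0|z|}$. So the density of $X$ lies between
$$c_M\mathbf 1\{|x|\le c_0/2\}\qquad\text{and}\qquad C_Me^{-c_0|x|/2}.$$
The radius $\rho=c_0/2$ does not depend on $M$. By (3.9) and Lemma 3.4, we can now fix $M$ so large that Lemma 3.5 applies to $R$ with this radius. Here $\Gamma=\Sigma_S^{-1/2}\Sigma\,\Sigma_S^{-1/2}$.

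By convolution, the density of $X+R$ is at most $C(\det\Gamma)^{-1/2}$ everywhere, and at least $c(\det\Gamma)^{-1/2}$ on $\{|x|_\Gamma\le c\}$. Hence the density of $\tilde T:=\Sigma_S^{1/2}(X+R)$ is at most $Cd$ everywhere, and at least $cd$ on $\{|x|_\Sigma\le c\}$. The result follows, because $|\tilde T-T|\le Mh\sup|\phi|$ and $\Sigma\ge cnI$. □

### 3.4. *Proof of Theorem 2.2.*

We apply Proposition 3.6 to $P_n^{\rm MEM}$, with a constant $\tau_*\le\min_i\tau_i-1$. Let $f_1,\dots,f_n\in[-1,1]$, and put
$$W:=\sum f_i(Z_i-m_i),\qquad s^2:=\sum\sigma_i^2\le Ln\,b(Ln).$$
We shall prove that, for a small constant $c_1$,
$$E_{Q_n}e^{c_1W/s}\le C.\tag{3.10}$$

**Step 1.** Fix $x\in\mathbb R^k$, and choose $\theta$ with $\langle\theta,\Sigma\theta\rangle=1$ and $\langle\theta,x\rangle=|x|_\Sigma$. Note that $|\theta|\le C$. The numbers $\eta_i:=c_1(f_i/s+\langle\theta,\phi_i\rangle)$ satisfy $\sum\eta_i^2\sigma_i^2\le4c_1^2$. If $c_1$ is small, the first two assertions of Lemma 3.4 give
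$$|\eta_i|\le1,\qquad\tau_i+\eta_i<\alpha,\qquad\psi''(\tau_i+\eta_i)\ge\sigma_i^2/2,\qquad E^*e^{\eta_i(Z_i-m_i)}\le e^{C\eta_i^2\sigma_i^2}.$$
Now $\sum\eta_i(Z_i-m_i)=c_1W/s+c_1\langle\theta,T\rangle$. Change the measure to $\bigotimes F_{\tau_i+\eta_i}$ and apply to it the upper bound of Proposition 3.6. We obtain
$$E^*\big[e^{c_1W/s};|T-x|\le1\big]\le Cd\,e^{-c_1|x|_\Sigma}.$$
Define $w^+(x):=\sup_{B(x,1)}w$ and $w^-(x):=\inf_{B(x,H)}w$. Integrating in $x$, and using also the lower bound of Proposition 3.6, we get, for some $c_2\in(0,1)$,
$$E^*[e^{c_1W/s}w(T)]\le Cd\int w^+(x)e^{-c_1|x|_\Sigma}dx,\qquad E^*w(T)\ge cd\int_{|x|_\Sigma\le c_2}w^-(x)\,dx.\tag{3.11}$$

**Step 2.** We compare the two integrals. The convex set $\mathscr D:=n(\mathscr C-y_n)$ contains $0$ and $B(n(a_n-y_n),nr)$. Put $e_n:=(H+1)(a_n-y_n)/r$, which is bounded. For $t\in\mathscr D$ and $0<\lambda\le1/2$, convexity gives
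$$\lambda t+B(e_n,H+1)\subset\mathscr D .$$
Since $\langle v,t\rangle\ge0$ and $|v|\le C$, we have $w\ge c\,w(t)$ on this ball. If $|t-x|\le1$, the ball contains $B(\lambda x+e_n,H)$. Hence
$$w^+(x)\le Cw^-(\lambda x+e_n)\qquad\text{for all }x.$$
Take $\lambda=c_2/(2j)$ with $j\ge1$. As $|e_n|_\Sigma\to0$, a change of variables gives
$$\int_{|x|_\Sigma\le j}w^+\le Cj^k\int_{|x|_\Sigma\le c_2}w^- .$$
By (3.2) and (3.11), $E_{Q_n}e^{c_1W/s}\le C\sum_{j\ge1}j^ke^{-c_1j}$. This is (3.10).

**Step 3.** Markov's inequality, applied with $f_i=\pm f(x_i)$, gives (2.2). Jensen's inequality, with $f_i$ the sign of $E_{Q_n}Z_i-m_i$, gives $\sum|E_{Q_n}Z_i-m_i|\le Cs$, and hence (2.1). So (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 2.1. □

### 3.5. *Proof of Theorem 2.3.*

Local estimates are no longer available. Instead we show that, with polynomially small probability, a sum of independent vectors can be brought near its mean by changing only $k$ terms. The irregularity of $F$ is then paid for only $k$ times.

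We use the Shapley–Folkman lemma [Starr (1969)]: if $A_1,\dots,A_l\subset\mathbb R^k$, every point of $\sum\operatorname{conv}A_j$ can be written as $\sum t_j$, with $t_j\in\operatorname{conv}A_j$ for all $j$ and $t_j\in A_j$ for all but at most $k$ indices. The halving procedure below resembles the one used for necklace splitting by Alon and Graur (2021).

**Lemma 3.7.** *Let $X_1,\dots,X_n$ be independent centered vectors of $\mathbb R^k$, with $\sum E|X_i|^2\le n^2$. Let $J_i$ be compact convex sets with $\Pr(X_i\notin J_i)\le n^{-5}$. For large $n$, there is a nonrandom set $S$ of at most $k$ indices such that*
$$\Pr\Big(\operatorname{dist}\Big(-\sum_{i\notin S}X_i,\ \sum_{i\in S}J_i\Big)\le1+\sqrt k\Big)\ge n^{-C},$$
*where $C$ depends only on $k$.*

**Proof.** Let $T=\sum X_i$. The event $G:=\{|T|\le n^3,\ X_i\in J_i\text{ for all }i\}$ has probability at least $1-2n^{-4}$. Partition $\mathbb R^k$ into unit cubes, and call a cube $q$ heavy if $\Pr(G,\,T\in q)\ge n^{-3k-4}$. Let $G'$ be the part of $G$ on which $T$ lies in a heavy cube. Its complement has probability $O(n^{-4})$. Since $ET=0$, the Cauchy–Schwarz inequality gives $|E[T\mid G']|\le1$.

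By Carathéodory's theorem, $E[T\mid G']$ is a convex combination of $k+1$ points lying in the closures of heavy cubes $q_0,\dots,q_k$. Take independent copies $X^0,\dots,X^k$ of the whole sequence. With probability at least $n^{-(3k+4)(k+1)}$, every copy $X^j$ satisfies $G$ and has its sum in $q_j$. We work on this event. For an interval $I$ of indices, put
$$A_I:=\Big\{\sum_{i\in I}X_i^j:0\le j\le k\Big\}.$$
Then $\operatorname{conv}A_{\{1,\dots,n\}}$ contains a point $t$ with $|t|\le1+\sqrt k$.

We construct successive partitions of $\{1,\dots,n\}$ into intervals. At most $k$ intervals are unlabeled, each other interval $I$ has a label $j(I)\in\{0,\dots,k\}$, and
$$t\in\sum_{I\text{ labeled}}\ \sum_{i\in I}X_i^{j(I)}+\sum_{I\text{ unlabeled}}\operatorname{conv}A_I.\tag{3.12}$$
Start with a single unlabeled interval. At each round, cut every unlabeled interval $I$ which is not a singleton into two halves $I',I''$, as equal as possible. Since $\operatorname{conv}A_I\subset\operatorname{conv}A_{I'}+\operatorname{conv}A_{I''}$, (3.12) remains true. There are now at most $2k$ unlabeled intervals. By the Shapley–Folkman lemma, all but at most $k$ of them can be labeled while preserving (3.12).

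After $\lceil\log_2n\rceil$ rounds, the unlabeled intervals are singletons, forming a set $S$. Writing $j(i)$ for the label of the interval containing $i$, we have
$$t\in\sum_{i\notin S}X_i^{j(i)}+\sum_{i\in S}J_i .$$
Each round has at most $(k+2)^{2k}$ outcomes. So the pair $(S,j(\cdot))$ belongs to a nonrandom list of at most $n^C$ pairs. For each fixed pair, $(X_i^{j(i)})_{i\notin S}$ has the law of $(X_i)_{i\notin S}$. A union bound over the list concludes. □

We now prove the theorem. Put $\Delta_n:=1+\Delta(2Ln)$.

**Step 1.** We have $\Delta_n=o(n)$. Indeed, fix $\epsilon>0$, let $z$ be large and put $\tau=\gamma'((1+\epsilon)z)$. By (RS), $F_\tau([z,(1+2\epsilon)z])\ge1/2$. Hence $\bar F(z)\ge\frac12e^{-\gamma(z)-2\alpha\epsilon z}$.

Next let $z_0=\psi'(\alpha/2)$, so that $\gamma'\ge\alpha/2$ on $[z_0,\infty)$. For $z_0\le z\le2Ln$,
$$\bar F(z)\ge e^{1-\gamma(z)-\Delta_n},\qquad\bar F(z+2\Delta_n/\alpha)\le e^{-\gamma(z)-\Delta_n}.$$
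Put $h:=z_0+2\Delta_n/\alpha$. Then $F([z,z+h])\ge ce^{-\gamma(z)-\Delta_n}$ for all $z\in[0,2Ln]$; for $z<z_0$, use the estimate at $z_0$ and $\gamma\ge0$. Consequently, for $-C\le\tau<\alpha$,
$$F_\tau([z,z+h])\ge\exp\big(-[\gamma(z)-\tau z+\psi(\tau)]-C\Delta_n\big),\qquad0\le z\le2Ln.\tag{3.13}$$

**Step 2.** Let $\mathscr C'$ be any set as in Lemma 3.1, and work under its MEM distribution, marking its parameters with primes. Apply Lemma 3.7 with
$$X_i=(Z_i-m_i')\phi_i,\qquad J_i=\{(z-m_i')\phi_i:\gamma(z)-\tau_i'z+\psi(\tau_i')\le6\log n\}.$$
The Chernoff bound gives $\Pr(X_i\notin J_i)\le2n^{-6}$. By (RS), $\sum E|X_i|^2\le Cn\,b(Ln)=o(n^2)$.

Thus, with probability at least $n^{-C}$, the weights $(Z_i)_{i\notin S}$ can be completed by numbers $z_i\ge0$, $i\in S$, satisfying the inequality in the definition of $J_i$, so that $|T'|\le1+\sqrt k$. The first coordinate of $T'$ shows that $z_i\le2Ln$. Condition on $(Z_i)_{i\notin S}$ and apply (3.13) to the remaining weights. We obtain
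$$\Pr(|T'|\le C_1\Delta_n)\ge n^{-C}e^{-C\Delta_n},\tag{3.14}$$
with constants independent of $\mathscr C'$.

**Step 3.** Choose $\mathscr C'=(1-\lambda)\mathscr C+\lambda a_n$, with $\lambda=C_1\Delta_n/(rn)\to0$. Then $B(a_n,r/2)\subset\mathscr C'$ and $\mathscr C'+B(0,\lambda r)\subset\mathscr C$. So the event in (3.14) implies $\mathscr E_n$, and (3.1) gives
$$F^{\otimes n}(\mathscr E_n)\ge n^{-C}\exp\Big(-\sum\gamma(m_i')-C\Delta_n\Big).$$
By Lemma 3.1, and since $\gamma$ is convex and nonnegative,
$$\sum\gamma(m_i')\le\sum\gamma\big((1-\lambda)m_i+\lambda g(x_i)\big)\le\sum\gamma(m_i)+C\Delta_n .$$
As $w\le1$, (3.2) yields $K(Q_n,P_n^{\rm MEM})\le-\log E^*w(T)\le C(\Delta_n+\log n)$. This is (2.3).

**Step 4.** Put $\bar m_i:=E_{Q_n}Z_i$, so that $\sum\bar m_i\le Ln$. The Cramér transform of $F_{\tau_i}$ is $\gamma_i(z):=\gamma(z)-\gamma(m_i)-\gamma'(m_i)(z-m_i)$. The variational formula for $K$, applied to linear functions of the weights, gives
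$$\sum\gamma_i(\bar m_i)\le K(Q_n,P_n^{\rm MEM}).\tag{3.15}$$
On $(0,Ln]$ we have $\gamma''(z)\ge1/(z\,b(Ln))$. Hence
$$\gamma_i(\bar m_i)\ge\frac{(\bar m_i-m_i)^2}{2b(Ln)(\bar m_i+m_i)},$$
and the Cauchy–Schwarz inequality gives (2.4). □

### 3.6. *Proof of Theorem 2.4.*

(i) Assumption (H1) is clear. Define $q$ by $\alpha-\tau=a\theta q^{\theta-1}$. At $y=qx$, the density (3.3) is proportional to $\exp\{aq^\theta((1+o(1))x^\theta-\theta x)\}$, where $o(1)$ refers to $qx\to\infty$. The function $x^\theta-\theta x$ has its unique maximum at $1$. By Laplace's method, $Z/q\to1$ in probability under $F_\tau$.

Lemma 3.2 gives (RS) and $\psi'(\tau)\sim q$, that is,
$$\alpha-\gamma'(y)\sim a\theta y^{\theta-1}.\tag{3.16}$$
Integrating, $\alpha y-\gamma(y)\sim ay^\theta$, so $\Delta(y)=o(y^\theta)$. By (2.3) and (3.15), $\sum\gamma_i(\bar m_i)=o(n^\theta)$.

Fix $\epsilon\in(0,1)$. By (3.16), and since $\gamma'$ is continuous and strictly increasing,
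$$\gamma'(u)-\gamma'((1-\epsilon/2)u)\ge c_\epsilon u^{\theta-1},\qquad u\ge\epsilon/2 .$$
Suppose that $|\bar m_i-m_i|\ge\epsilon(1+\bar m_i+m_i)$. The interval between $m_i$ and $(m_i+\bar m_i)/2$ has its upper endpoint $u$ in $[\epsilon/2,Ln]$, and it contains $[(1-\epsilon/2)u,u]$. Therefore
$$\gamma_i(\bar m_i)\ge\frac{|\bar m_i-m_i|}2\Big|\gamma'\Big(\frac{m_i+\bar m_i}2\Big)-\gamma'(m_i)\Big|\ge c'_\epsilon n^{\theta-1}|\bar m_i-m_i| .$$
Summing separately over these indices and over the others, we get $\sum|\bar m_i-m_i|\le o(n)+\epsilon(1+2L)n$. As $\epsilon$ is arbitrary, (i) follows.

(ii) Put $q_j=4^j$ and $l_j=q_j^{7/8}$, and define
$$I_j:=[(1-\epsilon)q_j,(1+\epsilon)q_j],\qquad G_j:=q_j+l_j([1,2]+6\mathbb Z),\qquad\mathscr B:=\bigcup_{j\ge1}(I_j\setminus G_j).$$
Let $F$ have density proportional to $\exp(-y+\sqrt y-\epsilon\sqrt y\,\mathbf 1_{\mathscr B}(y))$ on $\mathbb R_+$. The tail estimate and (H1), with $\alpha=1$, are immediate.

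For $\tau=1-1/(2\sqrt q)$, the density of $F_\tau$ is
$$c(q)\exp\Big(-\frac{(\sqrt y-\sqrt q)^2}{2\sqrt q}-\epsilon\sqrt y\,\mathbf 1_{\mathscr B}(y)\Big).\tag{3.17}$$
There is a unit interval disjoint from $\mathscr B$ within distance $o(q)$ of $q$, so $c(q)=e^{o(\sqrt q)}$. Hence $Z/q\to1$ in probability, and (RS) holds by Lemma 3.2.

We check (3.6), with the notation of Section 3.2. For large $j$, take $q=q_j$, $l=l_j$, the corresponding $\tau$, and $p=2\lfloor\epsilon q/(16\kappa)\rfloor$. Put $R_p:=S_p-Z_1-Z_2$, and let $n$ be an even integer with $|n-2q-\mathbb E_\tau R_p|\le1$. By (3.5), $\mathbb E_\tau R_p\le\mathbb E_\tau M_p\le\epsilon q/8$, so $q\le n\le3q$.

Let $t=q^{-1/4}$. By (3.4), $1-\xi_i^2\ge(\kappa p)^{-1/5}\ge2t$ for $3\le i\le p$. Hence $\psi''\le\omega(\xi_i)$ on $(-\infty,\tau\xi_i^2+t]$. The Chernoff bound with parameter $\pm t$ then gives
$$\mathbb P_\tau(|R_p-\mathbb E_\tau R_p|>l)+\mathbb P_\tau(M_p>\epsilon q/4)\le3\exp(C\sqrt q-q^{5/8}).\tag{3.18}$$

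The conditional law of $(Z_1,\dots,Z_p)$ under $\mathbb P$, given $S_p\ge n$, is proportional to the measure
$$\Lambda(A):=\mathbb E_\tau\big[e^{-\tau(S_p-n)};\,S_p\ge n,\,A\big]\le\mathbb P_\tau(A).$$
To bound its total mass from below, require that $|R_p-\mathbb E_\tau R_p|\le l$, that $Z_2\in(1-2\epsilon)q+[0,1]$, and that $Z_1$ lie in the unit interval for which $S_p\in[n,n+1]$. Then $Z_1=(1+2\epsilon+o(1))q$, and both weights avoid $\mathscr B$. Since
$$\tfrac12\big[(\sqrt{1+2\epsilon}-1)^2+(1-\sqrt{1-2\epsilon})^2\big]<2\epsilon^2,$$
formula (3.17) shows that the total mass is at least $e^{-2\epsilon^2\sqrt q}$.

On the other hand, each of the following events has $\Lambda$-measure at most $e^{-\epsilon\sqrt q/2}$:

- the two events in (3.18);
- the event $S_p>n+l/2$, because of the factor $e^{-\tau(S_p-n)}$;
- the event that $Z_1$ or $Z_2$ lies in $I_j\setminus G_j$, by (3.17).

As $\epsilon/2>2\epsilon^2$, their conditional probabilities tend to $0$.

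Outside these events, $|Z_1+Z_2-2q|\le3l/2+1<2l$. But a sum of two points of $G_j$ is at distance at least $2l$ from $2q$. So one of $Z_1,Z_2$ lies outside $I_j$, and $|Z_1-Z_2|\ge2\epsilon q-2l\ge\epsilon q$. By the symmetry between $Z_1$ and $Z_2$, with conditional probability at least $1/2-o(1)$ we have
$$Z_1-Z_2-M_p\ge3\epsilon q/4\ge\epsilon n/4,\qquad Z_1\le S_p\le2n .$$
Lemma 3.3 completes the proof. □
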